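# SHRINKAGE TO A NON-CONVEX CONE BY DILATION: A SHORT PROOF OF THE TAKEMURA–KURIKI MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

Key Words: change of variables, matrix mean, minimax estimator, reduced rank, second fundamental form.

## ABSTRACT

Takemura and Kuriki (1998) proved the minimaxity of certain estimators that shrink a normal observation toward a smooth non-convex cone, in particular toward the matrices of a fixed rank. The covariance is the identity and the loss is squared error. The two shrinkage functions are monotone and satisfy dimension bounds and a ratio condition. For a general cone, shrinkage is confined to a region where projection is regular and a curvature condition holds. We give a short, self-contained proof of both the general theorem and the matrix theorem. One change of variables in the sample space replaces the tube formula, the conditional distribution and the integration by parts. The shrinkage functions need not be continuous, no boundary condition is imposed, and the curvature condition is weakened.

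## 1. INTRODUCTION

Takemura and Kuriki (1998), referred to below as TK, extended James–Stein shrinkage to smooth non-convex cones and applied it to principal component analysis. They obtained minimaxity from an exact unbiased estimator of the risk. Minimaxity requires only an inequality, and in this paper we show that the inequality can be reached directly.

We first describe the matrix problem. Let $n\ge p>q\ge1$ be fixed, let $X\sim N_{n\times p}(M,I_n\otimes I_p)$, and let the loss be the squared Frobenius norm $\|\hat M-M\|^2$. Split the singular value decomposition of $X$ as

$$X=X_1+X_2,\qquad X_1=\sum_{i\le q}l_ig_ih_i',\qquad X_2=\sum_{q<j\le p}l_jg_jh_j',$$

where $l_1\ge\dots\ge l_p\ge0$, and put $s_i=\|X_i\|$. The estimators in question are

$$\hat M=\Big(1-\frac{c_1}{s_1^2}\Big)X_1+\Big(1-\frac{c_2}{s_2^2}\Big)X_2. \tag{1.1}$$

The functions $c_1,c_2$ may depend on the directions $X_1/s_1$, $X_2/s_2$ as well as on the lengths $s_1,s_2$. Theorem 4.1 of TK gives conditions of the type of Baranchik (1970) under which (1.1) is minimax. It is deduced from their Theorem 2.1 on general cones.

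Minimax estimation of a matrix mean goes back to Efron and Morris (1972), Stein (1973) and Zheng (1986). The proof in TK follows Kuriki and Takemura (1997). It decomposes Lebesgue measure by the formula of Weyl (1939), finds the conditional density of $(s_1,s_2)$ given the directions, and integrates by parts under boundary conditions. Another route to risk identities is the lemma of Stein (1981), combined with the divergence formulas of Candès, Sing-Long and Trzasko (2013) or Mukherjee et al. (2015). That route requires weak differentiability, which needs a separate argument even for $X\mapsto X_1$ (Hansen (2017)). It can fail for (1.1), because no smoothness in the directions is assumed.

Our proof rests on the observation that stretching $X_i$ by a factor $1+t$, as long as the ordering of the two groups of singular values is preserved, is an injective map that does not decrease $c_i$. Changing variables under this map and letting $t\downarrow0$ bounds the cross term of the risk. The curvature terms are then removed by one scalar inequality.

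Differentiating a change of variables is a familiar substitute for integration by parts; see for instance Bismut (1981). A one-sided version of Stein's lemma for the projection onto a closed set was obtained, by a convexity argument, in Hansen and Sokol (2014). The geometric facts that we use are known. We credit them where they occur and include their proofs, so that no lemma of TK is assumed.

Section 2 proves the theorem for a general cone. Section 3 computes the curvatures of the manifold of matrices of rank $q$, and Section 4 deduces the minimaxity of (1.1). Section 5 discusses the scope of the argument.

## 2. SHRINKAGE TO A CONE BY DILATION

Let $x\sim N_k(\mu,I_k)$ have density $f$. Let $\mathcal M\subset R^k$ be an embedded $C^2$ submanifold of dimension $d$ and codimension $m=k-d$, with $a\mathcal M=\mathcal M$ for all $a>0$.

Call $(y,e)$ a *normal pair* if $y\in\mathcal M$ and $e$ is orthogonal to the tangent space $T_y(\mathcal M)$. Write $\Pi$ for the orthogonal projection onto this space. The second fundamental form $H(y,e)$ is the symmetric operator on $T_y(\mathcal M)$ such that

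$$\Pi\dot e=H(y,e)\,\dot y \tag{2.1}$$

along every $C^1$ curve of normal pairs. The cone property gives $y\perp e$, and rescaling a curve in (2.1) gives $H(ay,be)=(b/a)H(y,e)$ for $a,b>0$.

For a normal pair $(u,v)$ of unit vectors, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H(u,v)$, and let $d_0$ be the number of zero eigenvalues. Put

$$\rho=\max(0,-\lambda_1,\dots,-\lambda_d),\qquad \mathcal C(u,v)=\{s_1u+s_2v\mid s_2>0,\ s_1>\rho s_2\}.$$

In the notation of TK, $\rho=1/\gamma(u,v)$. The sector $\mathcal C(u,v)$ is *regular* if each of its points $s_1u+s_2v$ has $s_1u$ as its unique nearest point in $\mathcal M$. Let $\Omega$ be the interior of the union of the regular sectors. This is the region on which TK shrink.

A point $x\in\Omega$ determines $s_1,s_2,u,v$, and we write $x_1=s_1u$, $x_2=s_2v$. Given Borel functions $c_1,c_2$ on $\Omega$, define

$$\hat\mu=x-\phi_1x_1-\phi_2x_2,\qquad \phi_i=c_i/s_i^2 . \tag{2.2}$$

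Outside $\Omega$ all terms containing $c_i$ or $\phi_i$ are taken to be zero, so that $\hat\mu=x$ there. Monotonicity of $c_i$ in $s_i$ always refers to fixed values of $u$, $v$ and the other length.

On any sector, the eigenvalues of $H(s_1u,s_2v)$ are $\kappa_j=\lambda_js_2/s_1>-1$. Put

$$D_1=\sum_{j=1}^d\frac1{1+\kappa_j},\qquad D_2=k-D_1=m+\sum_{j=1}^d\frac{\kappa_j}{1+\kappa_j}. \tag{2.3}$$

The first lemma is the standard formula for the derivative of a projection; see Dudek and Holly (1994) and Theorem C of Leobacher and Steinicke (2021).

**Lemma 2.1** *The maps $x\mapsto x_1$ and $x\mapsto x_2$ are $C^1$ on $\Omega$, with derivatives*

$$A_1=(I+H(x_1,x_2))^{-1}\Pi,\qquad A_2=I-A_1 .$$

*In particular $A_i$ is symmetric with trace $D_i$, the eigenvalues of $A_1$ are nonnegative, and those of $A_2$ are at most $1$.*

**Proof** The normal pairs form a $C^1$ manifold of dimension $k$. By (2.1), the map $(y,e)\mapsto y+e$ satisfies $\Pi(\dot y+\dot e)=(I+H)\dot y$. Since $I+H(x_1,x_2)$ is invertible, the derivative of this map is injective at $(x_1,x_2)$. Hence the map has a local $C^1$ inverse, whose components have derivatives $A_1,A_2$ at $x$.

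This inverse agrees with $z\mapsto(z_1,z_2)$ near $x$, provided that $z_1\to x_1$ as $z\to x$. Now $z_1$ stays bounded, and any limit point $y\in\overline{\mathcal M}$ satisfies $\|x-y\|=s_2$. For small $\eta>0$ the point $x+\eta x_2$ lies in the sector of $x$, so

$$(1+\eta)s_2\le\|x-y+\eta x_2\|\le\|x-y\|+\eta s_2=(1+\eta)s_2 .$$

Equality in the triangle inequality forces $x-y=x_2$, that is, $y=x_1$. Q.E.D.

The next lemma disposes of the curvature terms.

**Lemma 2.2** *At a point of any sector, suppose that $c_2\ge0$, $c_1\ge\rho^2c_2$, and*

$$\sum_{j=1}^d\min(\lambda_j,\rho)\ge0 . \tag{2.4}$$

*Then $\phi_1D_1+\phi_2D_2\ge d_0\phi_1+m\phi_2$.*

**Proof** Put $r=\rho s_2/s_1<1$. Then $\phi_1\ge r^2\phi_2$ and $\kappa_j\ge-r$. For every $\kappa\ge-r$,

$$r^2+\kappa\ge(1+\kappa)\min(\kappa,r),$$

because the difference is $r^2-\kappa^2$ for $\kappa\le r$ and $(\kappa-r)(1-r)$ for $\kappa\ge r$. Therefore

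$$\phi_1(D_1-d_0)+\phi_2(D_2-m)=\sum_{\kappa_j\ne0}\frac{\phi_1+\phi_2\kappa_j}{1+\kappa_j}\ge\phi_2\sum_{j}\min(\kappa_j,r)\ge0 .$$

Q.E.D.

We now come to the main step.

**Lemma 2.3** *Suppose that $\phi_1,\phi_2$ are nonnegative and bounded, that $c_i$ is nondecreasing in $s_i$ for $i=1,2$, and that $\phi_1D_1+\phi_2D_2\ge0$ on $\Omega$. Then*

$$E\sum_{i=1}^2\phi_i\,\langle x-\mu,x_i\rangle\ \ge\ E\sum_{i=1}^2\phi_i\,(D_i-2).$$

**Proof** Fix $i$ and $0<t\le1$. Consider the dilation $Tx=x+tx_i$ on the open set

$$U=\{x\in\Omega\mid I+tA_i\text{ is positive definite}\}.$$

For $x\in U$ the point $Tx$ lies in the sector of $x$. This is clear for $i=1$. For $i=2$, the eigenvalues $(1+(1+t)\kappa_j)/(1+\kappa_j)$ of $I+tA_2$ are positive, which says that $s_1>\rho(1+t)s_2$.

Hence $T$ is injective on $U$, with inverse $z\mapsto z-\frac t{1+t}z_i$. Its derivative $I+tA_i$ is invertible, so $TU$ is open and therefore contained in $\Omega$. The monotonicity of $c_i$ gives

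$$\phi_i(x)\le(1+t)^2\phi_i(Tx),\qquad x\in U .$$

Let $J_i=\prod_\alpha(1+t\alpha)_+$, where $\alpha$ runs over the $k$ eigenvalues of $A_i$ and $a_+=\max(a,0)$. This is the Jacobian of $T$ on $U$, and it vanishes on $\Omega\setminus U$. Substituting $z=Tx$ and then enlarging the domain from $TU$ to $\Omega$, we obtain

$$E[\phi_iJ_i]\le(1+t)^2\int_U\phi_i(Tx)f(x)J_i\,dx\le(1+t)^2\int_\Omega\phi_i(z)\,f\Big(z-\frac t{1+t}z_i\Big)dz .$$

Denote the last expression by $F_i(t)$. Since $F_i(0)=E\phi_i$, it follows that

$$E\sum_{i=1}^2\phi_i\frac{J_i-1}{t}\ \le\ \sum_{i=1}^2\frac{F_i(t)-F_i(0)}t . \tag{2.5}$$

Let $t\downarrow0$. On the right, $\phi_i$ is bounded and the argument of $f$ has norm at least $\|z\|/2$. We may therefore differentiate under the integral sign, which gives

$$F_i'(0)=E\big[\phi_i\,(2+\langle x-\mu,x_i\rangle)\big].$$

On the left, the integrand tends pointwise to $\phi_1D_1+\phi_2D_2$. To bound it below, recall that $\prod(1+a_j)_+\ge1+\sum a_j$ when the $a_j$ are all nonnegative or all nonpositive. Apply this to $J_1$, and to $J_2$ after discarding its factors greater than $1$. By Lemma 2.1,

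$$J_1\ge1+tD_1,\qquad J_2\ge1+t\sum_{\alpha<0}\alpha\ge1+t(D_2-k).$$

Thus the integrand is at least $\phi_1D_1+\phi_2D_2-k\phi_2\ge-k\sup\phi_2$. Fatou's lemma applied to (2.5) proves the assertion. Q.E.D.

**Theorem 2.1** *Write $d_1=d_0-2$ and $d_2=m-2$. Let $c_i$ be nondecreasing in $s_i$ for $i=1,2$. At each point of $\Omega$ where $(c_1,c_2)\ne(0,0)$, assume (2.4) and*

$$0\le c_i\le2d_i\quad(i=1,2),\qquad c_1\ge\rho^2c_2 . \tag{2.6}$$

*Then the estimator (2.2) is minimax, and for every $\mu$*

$$E\|\hat\mu-\mu\|^2+E\sum_{i=1}^2\frac{c_i(2d_i-c_i)}{s_i^2}\ \le\ k . \tag{2.7}$$

**Proof** Suppose first that $\phi_1,\phi_2$ are bounded. Lemma 2.2 gives $\phi_1D_1+\phi_2D_2\ge d_0\phi_1+m\phi_2\ge0$ on $\Omega$, so Lemma 2.3 applies. Since $x_1\perp x_2$,

$$E\|\hat\mu-\mu\|^2=k+E\sum_i\phi_i\big(c_i-2\langle x-\mu,x_i\rangle\big)\le k+E\sum_i\phi_i(c_i-2d_i).$$

This is (2.7).

In general, multiply both $c_i$ by the indicator of $\{\min(s_1,s_2)>\varepsilon\}$. The hypotheses are preserved, and now $\phi_i\le2k/\varepsilon^2$. Both integrands in (2.7) are nonnegative, so Fatou's lemma allows $\varepsilon\downarrow0$.

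Finally, $k$ is the minimax risk for estimating $\mu$ (Lehmann and Casella (1998), Chapter 5). Q.E.D.

**Remark 2.1** Condition (2.4) is weaker than the curvature condition of TK. Let $\lambda_{+1}\le\dots\le\lambda_{+d_+}$ be the positive eigenvalues of $H(u,v)$, and let $\lambda_{-1}\le\dots\le\lambda_{-d_-}$ be the absolute values of the negative ones. TK assume that $0<d_-\le d_+$ and

$$\lambda_{+i}\le\lambda_{-i}\le\lambda_{+(i+d_+-d_-)},\qquad i=1,\dots,d_- .$$

The right-hand inequalities and $\lambda_{-i}\le\rho$ give $\min(\lambda_{+(i+d_+-d_-)},\rho)\ge\lambda_{-i}$. Summing over $i$ yields (2.4). The left-hand inequalities are not needed. Moreover, the functions $c_i$ in the theorems of TK are continuous and piecewise differentiable with $\partial c_i/\partial s_i\ge0$, so they satisfy our monotonicity hypothesis.

**Remark 2.2** TK state their Theorem 2.1 as the pointwise inequality $\widehat{\Delta R}\le0$ on a sector, where

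$$\widehat{\Delta R}=\sum_{i=1}^2\Big\{\phi_i\big(c_i-2(q_i-1)\big)-\frac2{s_i}\frac{\partial c_i}{\partial s_i}\Big\},\qquad q_i=s_i\frac{\partial}{\partial s_i}\log\Big(s_1^{d-1}s_2^{m-1}\prod_j(1+\kappa_j)\Big).$$

This form also follows from Lemma 2.2. Comparison with (2.3) shows that $q_i=D_i-1$. Hence (2.4), (2.6) and $\partial c_i/\partial s_i\ge0$ give $\widehat{\Delta R}\le\sum_i\phi_i(c_i-2d_i)\le0$.

## 3. CURVATURE OF THE MANIFOLD OF MATRICES OF FIXED RANK

Let $\mathcal M$ be the manifold of $n\times p$ matrices of rank $q$. It has dimension $d=q(n+p-q)$ and codimension $m=(n-q)(p-q)$. It is a single orbit under left and right multiplication by invertible matrices, so its tangent vectors at $Y$ are the matrices $BY+YC$. Thus $(Y,Z)$ is a normal pair exactly when $Y\in\mathcal M$, $Y'Z=0$ and $ZY'=0$.

For such a pair, the singular vectors of $Y$ and $Z$ extend to orthonormal bases $g_1,\dots,g_n$ and $h_1,\dots,h_p$ with

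$$Y=\sum_{i\le q}l_ig_ih_i',\qquad Z=\sum_{q<j\le p}l_jg_jh_j' . \tag{3.1}$$

Here $l_1\ge\dots\ge l_q>0$ and $l_{q+1}\ge\dots\ge l_p\ge0$, with no ordering yet between the two groups.

The following eigenvalues are those of Lemma 3.4 of TK, and the eigenvectors also appear in Feppon and Lermusiaux (2018). We read them off from (2.1).

**Lemma 3.1** *The eigenvalues of $H(Y,Z)$ are $\pm l_j/l_i$ for $i\le q<j\le p$, together with $q(n-p+q)$ further eigenvalues equal to zero.*

**Proof** Let $W=g_ah_i'$, where $i\le q$ and either $a\le q$ or $a>p$. Then $(Y+tW,Z)$ is a normal pair for small $t$, so $H(Y,Z)W=0$.

Next let $i\le q<j\le p$ and $\sigma=\pm1$. In (3.1), rotate $(g_i,g_j)$ through the angle $t$ and $(h_i,h_j)$ through the angle $\sigma t$. This gives a curve of normal pairs. At $t=0$,

$$\dot Y=l_iW,\qquad \dot Z=-\sigma l_jW,\qquad\text{where } W=g_jh_i'+\sigma g_ih_j' .$$

Hence $H(Y,Z)W=-\sigma(l_j/l_i)W$.

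We have found $q(n-p+q)+2q(p-q)=d$ mutually orthogonal eigenvectors. Q.E.D.

For $Z\ne0$ write $\tilde l_q=l_q/\|Y\|$ and $\tilde l_{q+1}=l_{q+1}/\|Z\|$.

**Lemma 3.2** *We have $\Omega=\{X\mid l_q>l_{q+1}>0\}$, and the complement of $\Omega$ is a null set. On $\Omega$ the decomposition of Section 2 is $X=X_1+X_2$, condition (2.4) holds, and*

$$\rho=\tilde l_{q+1}/\tilde l_q,\qquad d_0\ge q(n-p+q).$$

**Proof** The value of $\rho$ and the bound on $d_0$ follow from Lemma 3.1 applied to $(u,v)=(Y/\|Y\|,Z/\|Z\|)$. The eigenvalues lie in $[-\rho,\rho]$ and sum to zero, which gives (2.4).

The inequality $\|Y\|>\rho\|Z\|$ that defines the sector reads $l_q>l_{q+1}$. When it holds, (3.1) gives the ordered singular value decomposition of $Y+Z$. By the theorem of Eckart and Young (1936), a matrix with $l_q>l_{q+1}$ has a unique nearest matrix of rank $q$, namely the sum of the first $q$ terms of this decomposition. Thus every sector is regular, and the union of the sectors is the open set $\{l_q>l_{q+1}>0\}$.

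On the complement, $X'X$ is singular or has a repeated eigenvalue. The complement therefore lies in the zero set of a nonzero polynomial. Q.E.D.

## 4. MINIMAXITY IN PRINCIPAL COMPONENT ANALYSIS

We can now prove Theorem 4.1 of TK, with monotonicity in place of the smoothness and boundary assumptions.

**Theorem 4.1** *Let $n\ge p>q\ge1$, $d_1=q(n-p+q)-2$ and $d_2=(n-q)(p-q)-2$. Let $c_1,c_2$ be Borel functions on $\{l_q>l_{q+1}>0\}$ such that $c_i$ is nondecreasing in $s_i$ and*

$$0\le c_i\le2d_i\quad(i=1,2),\qquad c_1\,\tilde l_q^{\,2}\ge c_2\,\tilde l_{q+1}^{\,2},$$

*where $\tilde l_q=l_q/s_1$ and $\tilde l_{q+1}=l_{q+1}/s_2$. Then the estimator (1.1) is minimax, and for every $M$*

$$E\|\hat M-M\|^2\le np-E\sum_{i=1}^2\frac{c_i(2d_i-c_i)}{s_i^2}.$$

**Proof** By Lemma 3.2, condition (2.4) holds, $c_1\ge\rho^2c_2$, and $d_1\le d_0-2$. Also $d_2=m-2$. Apply Theorem 2.1 with $k=np$. Q.E.D.

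**Remark 4.1** Suppose that $d_1,d_2>0$, and take $c_1=d_1$ and $c_2=\min(d_2,\,d_1\tilde l_q^{\,2}/\tilde l_{q+1}^{\,2})$. If both are multiplied by the indicator that the $(1,1)$ entry of $X_1$ is positive, the estimator remains in the class of TK. It then jumps across a hypersurface, so it is not weakly differentiable. If both are multiplied instead by the indicator of $\{s_2>1\}$, the estimator leaves their class. Theorem 4.1 covers both cases.

## 5. DISCUSSION

The analytic part of the proof is Lemma 2.3, in which the shrinkage functions are never differentiated. The determinant $J_i$ equals a ratio of two values of Weyl's Jacobian. It enters here simply as the Jacobian of a map between open subsets of $R^k$, so neither volume elements on $\mathcal M$ nor conditional distributions are needed.

The edge $s_1=\rho s_2$ of a sector also needs no separate treatment. When $\rho>0$, the traces $D_1$ and $D_2$ tend to $+\infty$ and $-\infty$ there. We add the two dilation inequalities before passing to the limit, and the ratio condition keeps the sum bounded below. The integrability of the individual traces never has to be checked.

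The method gives an upper bound for the risk when the $c_i$ are monotone. It does not establish the unbiasedness of $\widehat{\Delta R}$ (Lemma 2.3 of TK), which remains the tool for estimating the risk and for treating non-monotone $c_i$. Like TK, we keep $q$ fixed, and in the matrix problem $c_1=0$ forces $c_2=0$. Their questions about a data-dependent rank and about shrinking only the small singular values are not addressed here.
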